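\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ab}{\bar{\alpha}}

\title{A Short Proof of the Regret Bound for\\ Doubly Robust Distributionally Robust Offline Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
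A pricing policy learned from logged data has to cope with continuous prices, unknown propensities and a changing market. \citet{xu2026} treat all three with a kernel-smoothed, doubly robust, distributionally robust learner. Their main theorem bounds its regret by $\tilde{\mathcal{O}}_p(T^{-s/(2s+1)})$ when the demand noise has smoothness $s\in\{1,2\}$. In this work, we prove that theorem from one algebraic identity and one symmetrization over a single finite net. The proof uses neither chaining nor Talagrand's inequality, and the only non-elementary result it quotes is Haussler's covering bound for the policy class. It also improves the factor $\log(1/h)$ in the bandwidth $h$ to its square root. Finally, we make explicit two conventions of the original proof, on kernel mass at the ends of the price range and on the confidence level, and show by example that they cannot simply be dropped.
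\end{abstract}

\section{Introduction}
A seller who learns personalized prices from past transactions meets two obstacles. A new policy almost never proposes exactly a logged price, and future customers need not resemble past ones. Kernel smoothing addresses the first obstacle \citep{kallus2018,ai2024}, and distributionally robust optimization (DRO) addresses the second \citep{si2023,kallus2022}.

\citet{xu2026} combine the two in a cross-fitted, self-normalized doubly robust (DR) estimator. Their main result, Theorem 4.4, is a regret bound for the policy that maximizes it. Their proof, the only one we know, passes through two oracle objectives and Kolmogorov--Smirnov distances between reweighted measures. It then applies Dudley's entropy integral and Talagrand's inequality to a series of function classes. Table \ref{tab:compare} compares that route with ours. We make two contributions.

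\textbf{A Short Proof.} The argument rests on three observations.
\begin{enumerate}
\item The bound already pays $h^s$ for smoothing, so the function classes need to be resolved only to accuracy $h^2$. One net suffices, and there is nothing to chain.
\item The estimator is built from four sample means of \emph{nonnegative} functions of size $\mathcal{O}(1/h)$ and mean $\mathcal{O}(1)$. The square of such a function is controlled by the function itself, so symmetrization alone gives the scale $(Th)^{-1/2}$.
\item The self-normalized correction is a weighted average of numbers in $[-1,1]$. Its random denominator can therefore be cleared without being bounded from below.
\end{enumerate}

\textbf{The Scope of the Bound.} Theorem \ref{thm:main} holds for every sample size and every policy class of finite pseudo-dimension, with no rate condition on the nuisance estimates. Corollary \ref{cor:xu} recovers the bound of \citet{xu2026}. Their proof assumes tacitly that the kernel loses no mass outside the price range, and it controls the nuisance term only in expectation. We weaken the first convention, account for the second, and show that the bound fails if either point is ignored (Proposition \ref{prop:needed}). We do not treat their separate limit theorem for policy evaluation.

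\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
 & \citet{xu2026} & This paper\\
\midrule
Oracle objectives & two & none\\
Uniform deviations & chaining, then Talagrand's inequality & one net, $\cosh t\le e^{t^2/2}$\\
Pseudo-dimensions needed & of $\Pi$ and of derived classes & of $\Pi$ only\\
Random normalizers & bounded below with high probability & cleared by an identity\\
Leading term & $\log(1/h)\sqrt{d_\Pi L/(Th)}$ & $\sqrt{d_\Pi L\log(e/h)/(Th)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\textbf{Off-Policy Learning.} Robust policy learning over Kullback--Leibler (KL) balls was developed for discrete actions by \citet{si2023} and \citet{kallus2022}, and for continuous treatments by \citet{leung2025}. From this literature and \citet{xu2026} we take the reduction of regret to uniform estimation of a Laplace transform (Lemma \ref{lem:regret}). Building covers from Lipschitz continuity in the price and monotonicity in the dual variable is also an idea used by \citet{xu2026}. Without robustness, \citet{ai2024} obtain the scale $(Th)^{-1/2}$ from the small second moment of the kernel weights, using Talagrand's inequality. Boundary bias of kernel policy estimators was noted by \citet{kallus2018}.

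\textbf{Relative Deviation Bounds.} Our concentration technique is classical. Lemma \ref{lem:dev} is an exponential-moment form of the ratio inequalities of \citet{haussler1992} and \citet{pollard1995}. We prove it by symmetrizing with a negative offset, as \citet{liang2015} do for regression. Our contribution is to reduce the pricing theorem to this elementary tool.

\section{Problem Formulation}\label{sec:problem}
\subsection{Offline Contextual Pricing}
We use the model of \citet{xu2026}. A context $X\in\mathcal{X}$ and an independent noise $Z$ with distribution function $F_Z$ have joint law $\bP_0$. At a price $p\in\cP=[p_{\min},1]$, where $0<p_{\min}<1$, the purchase indicator is $Y(p)=\mathbf{1}\{f(X)+Z\ge p\}$ for an unknown function $f$. The logged price $P$ has conditional density $\pi_0(p|x)$ on $\cP$. The data $\{(x_t,p_t,y_t)\}_{t=1}^T$ are independent copies of $V=(X,P,Y)$, where $Y=Y(P)$.

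\begin{assumption}[Data]\label{ass:data}
There are $\eta,\rho\in(0,1)$, $L_Z<\infty$ and $s\in\{1,2\}$ such that, for all $x\in\mathcal{X}$ and $p\in\cP$:\\
(i) $Y(p)$ is independent of $P$ given $X$;\\
(ii) $\eta\le\pi_0(p|x)\le1/\eta$;\\
(iii) $F_Z(p-f(x))\ge\rho$;\\
(iv) $F_Z$ is $s$ times differentiable and $|F_Z^{(s)}|\le L_Z$.
\end{assumption}

For $\alpha>0$, part (i) gives $\E[e^{-PY/\alpha}\mid X,P]=m(X,P;\alpha)$, where
\begin{equation}\label{eq:m}
m(x,p;\alpha)\triangleq e^{-p/\alpha}+(1-e^{-p/\alpha})F_Z(p-f(x))\in[\rho,1].
\end{equation}

\subsection{Distributionally Robust Performance}
A policy $\pi:\mathcal{X}\to\cP$ earns revenue $r_\pi=\pi(X)Y(\pi(X))$. Fix a policy class $\Pi$ and a radius $\delta>0$.

\begin{definition}
The robust value and the robust regret of $\pi$ are
\[
R_\delta(\pi)\triangleq\inf_{\KL(\bP\|\bP_0)\le\delta}\E_{\bP}[r_\pi],
\qquad
\Reg(\pi)\triangleq\sup_{\pi'\in\Pi}R_\delta(\pi')-R_\delta(\pi).
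\]
\end{definition}

Let $W(\pi,\alpha)\triangleq\E[e^{-r_\pi/\alpha}]=\E[m(X,\pi(X);\alpha)]\in[\rho,1]$ and $\ab\triangleq1/\delta$. The next formula is the standard KL duality \citep{hu2013}. Appendix \ref{app:A} includes a proof for completeness.

\begin{lemma}\label{lem:dual}
$R_\delta(\pi)=\sup_{0<\alpha\le\ab}\varphi(\pi,\alpha)$, where $\varphi(\pi,\alpha)\triangleq-\alpha\log W(\pi,\alpha)-\alpha\delta$.
\end{lemma}

\section{Distributionally Robust Policy Learning}\label{sec:learning}
\subsection{The Learner}
Split the data into $L$ folds $\mathcal{I}_1,\dots,\mathcal{I}_L$ of size $n=T/L$. Estimates $\hat\pi_0^{(\ell)}$ of $\pi_0$ and $\hat m^{(\ell)}(\cdot,\cdot;\alpha)$ of $m(\cdot,\cdot;\alpha)$, for $\alpha\in(0,\ab]$, are trained outside $\mathcal{I}_\ell$, possibly with independent randomization.

\begin{definition}[DR Estimator of \citealp{xu2026}]\label{def:est}
Given a kernel $K$ and a bandwidth $h$, let $\hat W_T=\frac1L\sum_{\ell}\hat W^{(\ell)}$, where
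\begin{gather*}
\hat W^{(\ell)}(\pi,\alpha)=\frac1n\sum_{t\in\mathcal{I}_\ell}\hat m^{(\ell)}(x_t,\pi(x_t);\alpha)
+\frac{\sum_{t\in\mathcal{I}_\ell}w_t\big(e^{-p_ty_t/\alpha}-\hat m^{(\ell)}(x_t,p_t;\alpha)\big)}{\sum_{t\in\mathcal{I}_\ell}w_t},\\
w_t=\frac{K\big((p_t-\pi(x_t))/h\big)}{h\,\hat\pi_0^{(\ell)}(p_t|x_t)}.
\end{gather*}
Put $\hat\varphi=-\alpha\log\hat W_T-\alpha\delta$ and $\hat R_\delta(\pi)=\sup_{0<\alpha\le\ab}\hat\varphi(\pi,\alpha)$. The learned policy is any $\hat\pi\in\arg\max_{\pi\in\Pi}\hat R_\delta(\pi)$.
\end{definition}

We set $0/0=0$. Any convention for the logarithm of a nonpositive number will do. As usual, all suprema are taken to be measurable.

\subsection{Statistical Performance Guarantee}
\begin{assumption}[Kernel]\label{ass:kernel}
$K$ is an $L_K$-Lipschitz probability density on $\mathbb{R}$ with mean zero and finite variance. (A Lipschitz density is bounded.)
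\end{assumption}

\begin{assumption}[Nuisance Estimates]\label{ass:nuis}
For every fold $\ell$:\\
(i) $\eta\le\hat\pi_0^{(\ell)}\le1/\eta$;\\
(ii) $\hat m^{(\ell)}$ takes values in $[0,1]$, is nondecreasing in $\alpha$, and is $L_{\hat m}$-Lipschitz in $p$. If $s=2$, then also $|\partial_p^2\hat m^{(\ell)}|\le L_{\hat m}$.
\end{assumption}

\begin{assumption}[Policy Class]\label{ass:pdim}
$\Pi$ has pseudo-dimension at most $d_\Pi$, where $1\le d_\Pi<\infty$. That is, the sets $\{(x,u):\pi(x)>u\}$, $\pi\in\Pi$, have VC dimension at most $d_\Pi$.
\end{assumption}

Let $U$ have density $K$ and be independent of everything else. Define the nuisance errors and the kernel mass lost outside the price range by
\[
e_\pi^{(\ell)}=\|\hat\pi_0^{(\ell)}-\pi_0\|_\infty,\qquad
e_m^{(\ell)}=\sup_{0<\alpha\le\ab}\|(\hat m^{(\ell)}-m)(\cdot,\cdot;\alpha)\|_\infty,\qquad
\tau_h=\sup_{\pi\in\Pi}\Prob\big(\pi(X)+hU\notin\cP\big).
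\]
The symbol $\lesssim$ hides constants that depend only on $\eta,\rho,p_{\min},L_Z,L_{\hat m}$ and $K$, and on $C_\tau$ where it appears below.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:kernel}--\ref{ass:pdim} hold. For every $h\in(0,1]$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\Reg(\hat\pi)\lesssim\ab\left(\sqrt{\frac{d_\Pi\log(e/h)+\log(1/\epsilon)}{Th/L}}+h^s+\frac1L\sum_{\ell=1}^Le_m^{(\ell)}\big(e_\pi^{(\ell)}+\tau_h\big)\right).
\]
\end{theorem}

\begin{corollary}[Theorem 4.4 of \citealp{xu2026}]\label{cor:xu}
Suppose also that $\max_\ell\E[(e_\pi^{(\ell)})^2]=o(T^{-2\gamma_\pi})$ and $\max_\ell\E[(e_m^{(\ell)})^2]=o(T^{-2\gamma_m})$ for some $\gamma_\pi,\gamma_m>0$. Let $\tau_h=0$ or, more generally, $\tau_h\le C_\tau(h^s+T^{-\gamma_\pi})$. Then for each $\epsilon\in(0,1)$ and all $T\ge T_0(\epsilon)$, with probability at least $1-2\epsilon$,
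\begin{equation}\label{eq:xu}
\Reg(\hat\pi)\lesssim\ab\left(\log\frac1h\cdot\Big(\frac{d_\Pi}{nh}+\sqrt{\frac{d_\Pi}{nh}}+\sqrt{\frac{\log(1/\epsilon)}{nh}}+\frac{\log(1/\epsilon)}{nh}\Big)+T^{-\gamma_\pi-\gamma_m}+h^s\right).
\end{equation}
The bound holds for every $T$ if the term $T^{-\gamma_\pi-\gamma_m}$ is multiplied by $C/\epsilon$. Both $C$ and the function $T_0$ depend only on the two $o(\cdot)$ sequences.
\end{corollary}

With $h\asymp T^{-1/(2s+1)}$ and $\gamma_\pi+\gamma_m\ge s/(2s+1)$, this is the rate $\tilde{\mathcal{O}}_p(T^{-s/(2s+1)})$. Our assumptions are those of \citet{xu2026} or weaker; the bound on $\partial_p^2\hat m^{(\ell)}$ for $s=2$ is the one they add after their Assumption 4.2. Four points of wording differ.

\textbf{Boundary Mass.} Their statement does not mention $\tau_h$. Their proof uses $\int_{\cP}h^{-1}K((p-\pi(x))/h)\,dp=1$ (Lemmas C.2 and C.5), which says that $\tau_h=0$. Corollary \ref{cor:xu} asks for less. For instance, if all policies stay a fixed distance $c$ from the endpoints of $\cP$, then $\tau_h\le h^2\E[U^2]/c^2$ for every admissible kernel, including the Gaussian.

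\textbf{Confidence Level.} They bound the product of nuisance errors in expectation (Lemma C.5, Step 3). Passing to probability requires the threshold $T_0(\epsilon)$ or a factor depending on $\epsilon$.

\textbf{Bounded Propensities.} They require $\hat\pi_0^{(\ell)}\le1$. Read literally, this contradicts uniform consistency, since a density on an interval shorter than one must exceed $1$. We allow any fixed upper bound. Uniform consistency passes it on to $\pi_0$, and after decreasing $\eta$ we may call it $1/\eta$.

\textbf{Range of $\alpha$.} They write $\sup_{\alpha\ge0}$ in $\hat R_\delta$, but train and analyze $\hat m^{(\ell)}$ only on $(0,\ab]$, the range used here. Remark \ref{rem:alpha} covers the unrestricted supremum.

The first two points belong to the theorem itself, whichever proof is used.

\begin{proposition}\label{prop:needed}
For $s=1$ and for $s=2$, the claim that \eqref{eq:xu} holds with probability at least $1-7\epsilon$ becomes false if (i) the condition on $\tau_h$ is removed, or (ii) $T_0$ and the hidden constant are both required to be independent of $\epsilon$.
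\end{proposition}

\section{Conclusion}
The regret bound for DR distributionally robust pricing follows from a single-scale deviation inequality and one identity. The same identity shows how double robustness degrades near the ends of the price range: lost kernel mass acts as an additional propensity error. A natural next step is to analyze learners with boundary-corrected kernels, such as the renormalized kernel of \citet{kallus2018}, in the same way.

\appendix
\section{Proof of Results in Section \ref{sec:problem}}\label{app:A}
\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $\bP_\alpha$ have density $e^{-r_\pi/\alpha}/W(\pi,\alpha)\le e^{1/\alpha}$ with respect to $\bP_0$. Expanding $\KL(\bP\|\bP_\alpha)$ gives, whenever $\KL(\bP\|\bP_0)<\infty$,
\[
\E_{\bP}[r_\pi]=\varphi(\pi,\alpha)+\alpha\big(\delta-\KL(\bP\|\bP_0)\big)+\alpha\,\KL(\bP\|\bP_\alpha).
\]
Hence $R_\delta(\pi)\ge\varphi(\pi,\alpha)$ for all $\alpha>0$. Conversely, $\KL(\bP_\alpha\|\bP_0)$ is continuous in $\alpha$ and at most $\delta$ at $\alpha=\ab$. If it equals $\delta$ at some $\alpha\le\ab$, then $\bP=\bP_\alpha$ gives equality. Otherwise every $\bP_\alpha$ with $\alpha\le\ab$ is feasible, so $R_\delta(\pi)\le\varphi(\pi,\alpha)+\alpha\delta$, and we let $\alpha\downarrow0$.
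\end{proof}

\section{Proof of Results in Section \ref{sec:learning}}\label{app:B}
We quote one result \citep[Corollary 3]{haussler1995}. Let $\mathcal{H}$ be a class of measurable $[0,1]$-valued functions of pseudo-dimension at most $d$, let $Q$ be a probability measure, and let $0<r\le1$. Then $\mathcal{H}$ contains an $r$-net for the $L_1(Q)$ distance with at most $e(d+1)(2e/r)^d$ elements.

When a fold $\ell$ is fixed, we condition on its nuisance estimates, drop their superscript, and write $\E_n$ for the average over $\mathcal{I}_\ell$. For a function $g(v,a,\alpha)$ of an observation $v=(x,p,y)$, a price $a\in\cP$ and $\alpha$, put
\[
g_{\pi,\alpha}(v)=g(v,\pi(x),\alpha),\qquad D(g)=\sup_{\pi,\alpha}|(\E_n-\E)g_{\pi,\alpha}|.
\]
The estimator $\hat W^{(\ell)}$ is built from the sample means of four such functions:
\[
g^1=\hat m(x,a;\alpha),\qquad g^2=\frac{K((p-a)/h)}{h\,\hat\pi_0(p|x)},\qquad g^3=g^2\cdot e^{-py/\alpha},\qquad g^4=g^2\cdot\hat m(x,p;\alpha).
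\]
Let $D_\ell=\frac14\sum_{j=1}^4D(g^j)$ and $\bar D=\frac1L\sum_\ell D_\ell$. Finally, set
\[
N=e(d_\Pi+1)(2e/h^4)^{d_\Pi}\lceil h^{-3}\rceil,\qquad\text{so that}\qquad\log(2N)\lesssim d_\Pi\log(e/h).
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta=\sqrt{\log(2N/\epsilon)/(nh)}$. Lemma \ref{lem:regret} gives $\Reg(\hat\pi)\lesssim\ab$ in all cases, so we may assume that $\theta\le1/2$ and that $h\le h_0$, the constant of Lemma \ref{lem:identity}. Those two lemmas then give
\[
\Reg(\hat\pi)\lesssim\ab\Big(\bar D+h^s+\frac1L\sum_\ell e_m^{(\ell)}\big(e_\pi^{(\ell)}+\tau_h\big)\Big).
\]
Let $B=\max\{L_{\hat m},\|K\|_\infty/\eta,L_K/\eta,\eta^{-2}\}\ge1$. Since $h\le1$ and $\pi_0/\hat\pi_0\le\eta^{-2}$, each $g^j/B$ meets the hypotheses of Lemma \ref{lem:dev}. Apply that lemma conditionally to each of the $4L$ functions, take expectations, and average. By convexity of the exponential,
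\[
\E\exp\big\{\theta nh(\bar D/B-4\theta-12h^2)\big\}\le2N.
\]
As $\log(2N/\epsilon)=\theta^2nh$, Markov's inequality shows that, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:Dbar}
\bar D\le B(5\theta+12h^2).
\end{equation}
Since $h^2\le h^s$, the theorem follows.
\end{proof}

\begin{lemma}[Uniform Deviation]\label{lem:dev}
Let $g(v,a,\alpha)\in[0,1/h]$ be $h^{-2}$-Lipschitz in $a$ and nondecreasing in $\alpha$, with $\E g_{\pi,\alpha}\le1$ for all $\pi\in\Pi$ and all $\alpha$. Then for $0<\theta\le1/2$,
\[
\E\exp\big\{\theta nh(D(g)-4\theta-12h^2)\big\}\le2N.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. One net.} We claim that for every probability measure $Q$, the class $\mathcal{G}=\{g_{\pi,\alpha}\}$ contains a $2h^2$-net in $L_1(Q)$ of size at most $N$. Take Haussler's $h^4$-net of $\Pi$. Moving $\pi$ to this net moves $g_{\pi,\alpha}$ by at most $h^2$. For a fixed $\pi$, monotonicity gives
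\[
\E_Q|g_{\pi,\alpha}-g_{\pi,\alpha'}|=|\E_Qg_{\pi,\alpha}-\E_Qg_{\pi,\alpha'}|.
\]
These means lie in $[0,1/h]$. Cut that interval into $\lceil h^{-3}\rceil$ pieces of length at most $h^2$, and keep one $\alpha$ for each piece that is hit. This proves the claim.

\textbf{Step 2. Symmetrization with an offset.} Put $\lambda=2\theta nh$ and
\[
M=\sup_{\psi\in\mathcal{G}}\big\{|\E_n\psi-\E\psi|-\theta(\E_n\psi+\E\psi)\big\}.
\]
Since $\E_n\psi+\E\psi\le D(g)+2$, we have $M\ge D(g)/2-2\theta$. It therefore suffices to prove $\E e^{\lambda M}\le2Ne^{6\lambda h^2}$.

Let $V_1',\dots,V_n'$ be an independent copy of the sample $V_1,\dots,V_n$, and let $Q$ be the empirical measure of all $2n$ points. By Jensen's inequality, replacing both occurrences of $\E\psi$ in $M$ by the mean over the copy can only increase $\E e^{\lambda M}$. Swapping $V_t$ with $V_t'$ preserves both $Q$ and the joint law. So, with independent uniform signs $\sigma_t$,
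\[
\E e^{\lambda M}\le\E\sup_{\psi\in\mathcal{G}}\exp\Big\{\lambda\Big(\Big|\frac1n\sum_{t=1}^n\sigma_t\big(\psi(V_t)-\psi(V_t')\big)\Big|-2\theta\,\E_Q\psi\Big)\Big\}.
\]
Condition on the $2n$ points. The expression multiplying $\lambda$ is $3$-Lipschitz in $\psi\in L_1(Q)$, so restricting $\psi$ to the net of Step 1 costs a factor $e^{6\lambda h^2}$. For a fixed $\psi$, use $e^{|z|}\le e^z+e^{-z}$, $\cosh z\le e^{z^2/2}$, and $(u-u')^2\le(u+u')/h$ for $u,u'\in[0,1/h]$. These give
\[
\E_\sigma\exp\Big|\frac\lambda n\sum_{t=1}^n\sigma_t\big(\psi(V_t)-\psi(V_t')\big)\Big|
\le2\exp\Big\{\frac{\lambda^2}{nh}\E_Q\psi\Big\}=2\exp\{2\theta\lambda\,\E_Q\psi\}.
\]
The exponent cancels the offset exactly, so each point of the net contributes at most $2$.
\end{proof}

\begin{lemma}[Error of One Fold]\label{lem:identity}
There is $h_0>0$, depending only on $K$ and $p_{\min}$, such that for $h\le h_0$ and all $\pi$, $\alpha$ and $\ell$,
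\[
|\hat W^{(\ell)}(\pi,\alpha)-W(\pi,\alpha)|\lesssim D_\ell+h^s+e_m^{(\ell)}\big(e_\pi^{(\ell)}+\tau_h\big).
\]
\end{lemma}

\begin{proof}
Fix $\ell$, $\pi$ and $\alpha$, and suppress $\alpha$. Write
\[
w=g^2_{\pi,\alpha}(V),\qquad\xi=e^{-PY/\alpha}-\hat m(X,P),\qquad\Delta=\hat m-m,\qquad\bar\Delta=\E\Delta(X,\pi(X)).
\]

\textbf{Step 1. Clearing the denominator.} Let $\bar\xi=\E_n[w\xi]/\E_nw$. Then
\[
\hat W^{(\ell)}-W=(\E_n-\E)g^1_{\pi,\alpha}+\bar\xi+\bar\Delta.
\]
Since $\E_n[w\xi]=\bar\xi\,\E_nw$, we have the identity
\[
(\bar\xi+\bar\Delta)\,\E w=(\E_n-\E)[w\xi]-\bar\xi\,(\E_n-\E)w+\E[w(\xi+\bar\Delta)].
\]
Now $w\xi=g^3_{\pi,\alpha}-g^4_{\pi,\alpha}$, and $|\bar\xi|\le1$ because $w\ge0$ and $|\xi|\le1$. Therefore
\begin{equation}\label{eq:key}
\Big|\hat W^{(\ell)}-W-\frac{\E[w(\xi+\bar\Delta)]}{\E w}\Big|\le4D_\ell\Big(1+\frac1{\E w}\Big).
\end{equation}

\textbf{Step 2. Change of variables.} Let $q$ be the ratio $\pi_0/\hat\pi_0$ at context $X$ and price $\pi(X)+hU$ if that price lies in $\cP$, and let $q=0$ otherwise. Products with $q$ are read as zero when $q=0$. Since $\E[\xi\mid X,P]=-\Delta(X,P)$, the substitution $p=\pi(x)+hu$ gives
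\begin{equation}\label{eq:q}
\E w=\E q,\qquad\E[w(\xi+\bar\Delta)]=-\E\big[q\big(\Delta(X,\pi(X)+hU)-\bar\Delta\big)\big].
\end{equation}
Here $0\le q\le\eta^{-2}$ and $\kappa\triangleq\E|q-1|\le e_\pi/\eta+\tau_h$.

As $K$ has mean zero, it gives positive mass to both $(0,u_0)$ and $(-u_0,0)$ for some $u_0$. Every price can move a distance $c_0=(1-p_{\min})/2$ inside $\cP$ in at least one direction, and $q\ge\eta^2$ inside $\cP$. So $\E w\gtrsim1$ for $h\le h_0\triangleq c_0/u_0$.

\textbf{Step 3. The bias.} It remains to bound the last expectation in \eqref{eq:q} by a multiple of $h^s+e_m\kappa$. For $j=1,2$ we have $\alpha^{-j}e^{-p/\alpha}\le p_{\min}^{-j}$. Also $|F_Z'|\le1+L_Z$, by Taylor's formula with unit step if $s=2$. Thus \eqref{eq:m} gives $|\partial_p^sm|\lesssim1$ uniformly in $\alpha$. With Assumption \ref{ass:nuis}(ii), we get on $\{q>0\}$
\[
\Delta(X,\pi(X)+hU)-\bar\Delta=A+\mathcal{O}(|hU|^s),\qquad A\triangleq\Delta(X,\pi(X))-\bar\Delta+hU\,b(X),
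\]
where $b=0$ if $s=1$ and $b(x)=\partial_p\Delta(x,\pi(x))$ if $s=2$. The remainder contributes $\mathcal{O}(h^s)$.

We also have $|b|\lesssim\sqrt{e_m}$, which is Landau's inequality. Indeed $e_m\le1$, so a step $t=c_0\sqrt{e_m}$ fits in $\cP$, and Taylor's formula gives $|b|\,t\le2e_m+\mathcal{O}(t^2)$; if $e_m=0$, then $b=0$. Finally $\E A=0$, so by the Cauchy--Schwarz inequality and the boundedness of $q$,
\[
|\E[qA]|=|\E[(q-1)A]|\lesssim e_m\kappa+h\sqrt{e_m\kappa}\lesssim e_m\kappa+h^2.\qedhere
\]
\end{proof}

\begin{lemma}[From Estimation to Regret]\label{lem:regret}
Let $\Gamma=\sup_{\pi\in\Pi,\,0<\alpha\le\ab}|\hat W_T-W|$. Then $\Reg(\hat\pi)\le4\ab\rho^{-2}\min\{\Gamma,1\}$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:dual} and $W\ge\rho$ give $0\le R_\delta\le\ab/\rho$, which settles the case $\Gamma>\rho/2$. Otherwise $W$ and $\hat W_T$ lie in $[\rho/2,\infty)$, where the logarithm is $(2/\rho)$-Lipschitz. Then $\Reg(\hat\pi)\le2\sup_\pi|\hat R_\delta(\pi)-R_\delta(\pi)|\le4\ab\Gamma/\rho$.
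\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:xu}]
For $h>1/2$, use $\Reg(\hat\pi)\lesssim\ab$. For $h\le1/2$, the square root in Theorem \ref{thm:main} is at most a constant times the first term of \eqref{eq:xu}. Since $e_m^{(\ell)}\le1$, the last term in Theorem \ref{thm:main} is $\lesssim h^s+\nu$, where $\nu=\frac1L\sum_\ell e_m^{(\ell)}(e_\pi^{(\ell)}+T^{-\gamma_\pi})$. By the Cauchy--Schwarz inequality, $\E\nu=o(T^{-\gamma_\pi-\gamma_m})$. Markov's inequality gives $\nu\le\E\nu/\epsilon$ with probability at least $1-\epsilon$, and both claims follow.
\end{proof}

\section{Proof of Auxiliary Results}
This appendix concerns only the wording of the theorem. Nothing in it is used in Appendix \ref{app:B}.

\begin{proof}[Proof of Proposition \ref{prop:needed}]
\textbf{Step 1. The model.} Let $X$ be uniform on $\{-1,1\}$, $f=0$, $\cP=[1/2,1]$ and $\pi_0=2$. Let $F_Z$ have two bounded derivatives and equal $1/2$ on $\cP$. Then $Y(p)=\mathbf{1}\{Z>1\}$ almost surely, a fair coin $Y$ that ignores the price. Take $\delta=1/2$, $L=2$, $K(u)=(1-|u|)_+$ and $h=T^{-1/3}$. For $\alpha\le\ab=2$ we have $m\in[0.5,0.9]$. So $\hat m=m-\zeta x$ satisfies Assumption \ref{ass:nuis}(ii) for $0<\zeta\le0.1$ and both values of $s$.

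A constant price $p$ has robust value $\beta p$, where $\beta=\inf_{\KL(\bP\|\bP_0)\le\delta}\bP(Y=1)$. Lemma \ref{lem:dual} gives $\beta>0$, because $\delta<\log2$. Let $\pi_1(-1)=3/4$ and $\pi_1(1)=p^\circ\in[3/4,1]$. Then $R_\delta(\pi_1)=\beta p_1$ for some $p_1\in[3/4,(3/4+p^\circ)/2]$. The lower limit holds because $r_{\pi_1}\ge3Y/4$, and the upper limit follows by perturbing the law of $Z$ alone. The continuous function $\varphi(\pi_1,\cdot)$ tends to zero at $0$, so it attains its positive supremum at some $\alpha_1\in(0,2]$.

Let $\pi_2$ be the constant price $p_1+\alpha_1\zeta/8$, and let $\Pi=\{\pi_1,\pi_2\}$. Then $d_\Pi=1$ and $\Reg(\pi_1)=\beta\alpha_1\zeta/8$. We consider two designs:
\begin{itemize}
\item[(i)] $p^\circ=1$, $\zeta=T^{-1/4}$ and $\hat\pi_0=\pi_0$;
\item[(ii)] $p^\circ=0.95$, $\zeta=0.1$ and $\hat\pi_0(p|x)=2+2\cdot\mathbf{1}\{x=1,\ p>0.9\}$.
\end{itemize}

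\textbf{Step 2. The learner chooses $\pi_1$.} In both designs and for large $T$, the policy $\pi_2$ has $q=1$. The policy $\pi_1$ has $\E[q\mid X=1]=1/2$ and $\E[q\mid X=-1]=1$. By \eqref{eq:q}, the bias term in \eqref{eq:key} equals $\zeta\,\E[qX]/\E q$, which is $-\zeta/3$ for $\pi_1$ and $0$ for $\pi_2$. By \eqref{eq:Dbar}, $\bar D=\mathcal{O}_p(T^{-1/3}\sqrt{\log T})=o_p(\zeta)$. Evaluating $\hat\varphi(\pi_1,\cdot)$ at $\alpha_1$ and using $W\le1$, we obtain
\[
\hat R_\delta(\pi_1)\ge R_\delta(\pi_1)+\alpha_1\zeta/3-o_p(\zeta),\qquad
\hat R_\delta(\pi_2)\le R_\delta(\pi_1)+\alpha_1\zeta/8+o_p(\zeta).
\]
So $\hat\pi=\pi_1$ with probability tending to one.

\textbf{Step 3. Comparison with \eqref{eq:xu}.} In design (i), the rate conditions hold with $\gamma_\pi=1$ and $\gamma_m=1/5$. The right side of \eqref{eq:xu}, which depends on $\Pi$ only through $d_\Pi$, is $\mathcal{O}(T^{-1/3}\log T)$. The regret has the larger order $T^{-1/4}$. Here $\tau_h=1/4$, so the order of the term $e_m\tau_h$ in Theorem \ref{thm:main} is attained.

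In design (ii), $\tau_h=0$ for large $T$. Toss an independent coin, and use the stated nuisance estimates with probability $1/T$ and the true functions otherwise. The rate conditions then hold with $\gamma_\pi=\gamma_m=1/4$. For $\epsilon=1/(8T)$, the right side of \eqref{eq:xu} tends to zero. Yet the regret equals a positive constant with probability at least $(1-o(1))/T>7\epsilon$.
\end{proof}

\begin{remark}[Unrestricted Dual Variable]\label{rem:alpha}
Suppose $\hat m^{(\ell)}$ is defined and satisfies Assumption \ref{ass:nuis}(ii) for all $\alpha>0$, with no accuracy required beyond $\ab$, and let $\hat R_\delta$ take its supremum over all $\alpha>0$. Then \eqref{eq:xu} still holds with probability at least $1-4\epsilon$, for a threshold $T_0$ that may also depend on $\delta$ and the model constants.

Indeed, Lemmas \ref{lem:dev} and \ref{lem:identity} remain valid on $(0,\infty)$ with $e_m^{(\ell)}$ replaced by $1$. So, with $\theta$ as in the proof of Theorem \ref{thm:main} and with probability at least $1-\epsilon$,
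\[
\Gamma_\infty\triangleq\sup_{\pi\in\Pi,\,\alpha>0}|\hat W_T-W|\lesssim\theta+h^s+T^{-\gamma_\pi}+\frac1L\sum_\ell e_\pi^{(\ell)}.
\]
(If $\theta>1/2$ or $h>h_0$, use $\Gamma_\infty\le2$.) For $\alpha>\ab$, Jensen's inequality gives $\varphi\le1-\rho-\alpha\delta\le-\rho\alpha\delta$. Put $c=\rho^2\min\{\delta,1\}/2$.

If $\Gamma_\infty\le c$, then $\hat\varphi\le\varphi+2\alpha\Gamma_\infty/\rho\le0$ for $\alpha>\ab$, while $\hat\varphi\to0$ as $\alpha\downarrow0$. The two definitions of $\hat R_\delta$ then agree, and Corollary \ref{cor:xu} applies.

If $\Gamma_\infty>c$, note that the last two terms in the display tend to zero in probability. For large $T$, outside a further event of probability $\epsilon$, this forces $\theta+h^s\gtrsim\min\{\delta,1\}$. The bound then follows from $\Reg(\hat\pi)\le\min\{1,\ab/\rho\}\lesssim\ab\min\{\delta,1\}$.
\end{remark}

\end{document}
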